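\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Disagreement and Echoes:\\
{\Large A Short Proof of the Cube-Root Law for Naive Learning\\ on a Fixed Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Compte study agents who each choose a Friedkin-Johnsen updating
rule to minimize the mean squared error of their long-run opinion. They show
that agents choose the DeGroot rule when transmission is exact, while
persistent errors of small variance $\varpi$ lead them to keep a weight of
order $\varpi^{1/3}$ on their initial opinions. We give a short proof in their
setting: a fixed finite connected network, independent signals, independent or
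nonnegatively correlated errors, and pure strategies. It rests on an exact
identity. In equilibrium, disagreement between neighbors equals the average
covariance between an agent's opinion and her own error. The argument also
gives the leading constants, in terms of hitting times.
\end{abstract}

\section{Introduction}

People who talk to one another every day often go on disagreeing about matters
of fact. Small misunderstandings seem an unlikely cause, since one expects them
to produce only small differences of opinion. But a misunderstanding that is
repeated in every conversation comes back as an echo, and accumulates. A person
who guards against this by holding on to her first impression creates a second
source of disagreement, which may be much larger than the first.

\citet{BC}, henceforth BC, turn this idea into a theorem. In their model each
agent $i$ of a fixed connected network repeatedly averages her neighbors'
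opinions, which she hears with a persistent error of variance $\varpi$. She
chooses the weight $m_i$ to put, in every period, on her own initial signal.
Without errors, all agents choose $m_i=0$ and information is efficiently
aggregated (Result~1). With errors, small weights are dominated (Result~2). The
central finding is that, as $\varpi\to0$, equilibrium weights and excess losses
are of order $\varpi^{1/3}$ (Result~3). A marginal increase in any of these
weights would raise welfare (Result~4).\footnote{Our Results are numbered as in
BC. References to their statements and proofs are to the arXiv version of
November 2023.}

This paper gives a short, self-contained proof of Result~3, and obtains the
other three with the same tools. Each agent's first-order condition is an
orthogonality relation. Adding these relations, weighted by the agents'
centralities $\rho_i$, gives
\[
\frac12\sum_{i,j}\rho_iA_{ij}\,E(y_i-y_j)^2=\sum_i\rho_i\,\mathrm{Cov}(y_i,\xi_i),
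\]
where $A$ is the network, $y_i$ is the long-run opinion of $i$ and $\xi_i$ is
her error. Without errors the right side vanishes, which forces consensus. With
small errors, if the weights have size $s$, the left side is asymptotic to
$Ks^2$ and the right side to $c\varpi/s$, for positive constants $K$ and $c$.
Hence $s^3\sim c\varpi/K$. One equation thus delivers the upper bound, the
lower bound and the constant, for all agents and all equilibria.

Section~2 describes the model. Section~3 derives the identity, and Section~4
states the Results. Proofs not given in the text are in the Appendix. Result~3
uses only Sections~2 and~3.

\subsection{Related Literature}

The updating rules are due to \citet{DG} and \citet{FJ}. The game and the four
Results are due to BC, and we know of no other proof of Result~3. BC first
eliminate, for each player, the opinions of all the others. This yields
formulas for her influence, for the mixture of signals and the cumulated error
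she faces, and for her best response (their Propositions~4 to~6). They then
bound the weights from below by comparing how different players weigh the
signals. They bound them from above by considering a player with the largest
loss, and finally treat that player's own weight. Their statement is that the
ratios to $\varpi^{1/3}$ have finite limits. Their general argument gives
orders of magnitude, and they compute limits for particular networks.

The proof below needs none of these formulas and no separate upper and lower
bounds, and it establishes the limits on every connected network. It does owe
several things to BC. The first-order condition is equivalent to one in their
Proposition~6. Our identity can be seen as an exact, averaged form of their
comparison between a player's loss and that of her neighbors. Step~1 of the
main proof adapts their observation that weights on signals must add up to one.
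The proof of Result~4 is theirs, in our notation.

The remaining tools are standard. The left side of the identity is the
Dirichlet form of a Markov chain \citep{LP}. \citet{JO} express disagreement
through hitting times for a fixed reversible averaging rule with noise that is
independent over time, and our Proposition~3 uses the same hitting-time
equation in the same way. The effect of varying a Friedkin-Johnsen weight is
studied, from a planner's point of view, by \citet{AKPT} and \citet{Tian}.
\citet{CFP} analyze a noiseless game in which DeGroot agents choose their
self-confidence, and prove a counterpart of the efficiency part of Result~1.

\section{Basic Model}

\subsection{Updating on the network}

There are $n\ge2$ agents. The network is an irreducible row-stochastic matrix
$A$, with stationary distribution $\rho$: $\rho A=\rho$ and all $\rho_i>0$.
Agent $i$ starts from her \emph{seed}, $y_i^0=x_i$, and updates according to
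\[
y_i^t=(1-\gamma_i)y_i^{t-1}
+\gamma_i\Big(m_ix_i+(1-m_i)\big((Ay^{t-1})_i+\xi_i\big)\Big).
\]
Her rule consists of a weight $m_i\in[0,1]$ and a speed
$\gamma_i\in[\underline\gamma,1]$, where $\underline\gamma>0$. It is a DeGroot
(DG) rule if $m_i=0$.

BC take $A$ aperiodic and $\underline\gamma$ arbitrarily small. We need these
two assumptions only when there are no errors, and ``small'' then means
$\underline\gamma\le\min_i\rho_i\sigma_i^2/\max_i\rho_i\sigma_i^2$, with
$\sigma_i^2$ defined next.

\subsection{Seeds and errors}

Seeds are $x_i=\theta+\delta_i$, where $\theta$ is the state and the $\delta_i$
are independent, with mean zero and variances $\sigma_i^2>0$. The errors
$\xi_i$ are drawn once, independently of $\theta$ and the $\delta_i$. They have
mean zero and $E\xi_i\xi_j=\varpi C_{ij}$, where $C$ is a fixed correlation
matrix with nonnegative entries. Independent errors correspond to $C=I$. The
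average error $\bar\xi=\rho\cdot\xi$ has variance $c\varpi$, where
\[
c=\sum_{i,j}\rho_i\rho_jC_{ij}>0 .
\]

\subsection{The objective}

Agents choose their rules simultaneously, and $i$ minimizes
$L_i=\lim_tE(y_i^t-\theta)^2$. \emph{Equilibrium} means Nash equilibrium in
pure strategies. Shifting all seeds by the same amount shifts all opinions by
that amount, so we set $\theta=0$. We write $\ip uv=Euv$ and $\|u\|^2=Eu^2$.

The efficient opinion is $y^*=\pi^*\cdot x$, where $\pi_i^*=v^*/\sigma_i^2$ and
$v^*=(\sum_i\sigma_i^{-2})^{-1}$. It satisfies $\ip{y^*}{x_i}=\|y^*\|^2=v^*$
for every $i$. So if $u$ is a weighted average of seeds plus a linear
combination of errors, then $\ip u{y^*}=v^*$ and
\begin{equation}\label{pyth}
\|u\|^2=v^*+\|u-y^*\|^2 .
\end{equation}

\section{Some properties of long-run opinions}

We follow BC in calling technical statements Propositions and substantive ones
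Results.

\subsection{Convergence}\label{conv}

Let $M$ and $\Gamma$ be the diagonal matrices of weights and speeds, and let
$X_i=m_ix_i+(1-m_i)\xi_i$. Then $y^t=By^{t-1}+\Gamma X$ with
$B=I-\Gamma+\Gamma(I-M)A$.

If $m=0$, then $B$ is stochastic and irreducible, with stationary distribution
$\pi_i\propto\rho_i/\gamma_i$. Without errors, and with $A$ aperiodic, all
opinions tend to $\pi\cdot x$. With errors, every $y_i^t/t$ tends to
$\pi\Gamma\xi$, because each row of $t^{-1}\sum_{k<t}B^k$ tends to $\pi$. This
limit is a positive multiple of $\bar\xi$, so all losses are infinite.

If $m\ne0$, then $B$ is nonnegative with row sums $1-\gamma_im_i$. From any
agent, a shortest path of $A$ to $\{k:m_k>0\}$ is also a path of $B$, and it
ends at a row whose sum is below one. So the powers of $B$ vanish
geometrically, as do those of $(I-M)A$ (the case $\Gamma=I$). Whatever the
speeds, opinions converge to the unique solution of
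\begin{equation}\label{steady}
y_i=m_ix_i+(1-m_i)z_i,\qquad z_i=(Ay)_i+\xi_i ,
\end{equation}
namely $y=GX$ with $G=\sum_{k\ge0}((I-M)A)^k$, and $L_i=\|y_i\|^2$. We have
$G\ge I$ entrywise, and $Gm=\mathbf1$ because $(I-(I-M)A)\mathbf1=m$. Thus
$y_i$ is a weighted average of seeds, with weights $G_{ik}m_k$, plus a linear
combination of errors.

Let $p_i$ be the weight of $x_i$ in $y_i$. If all $m_k\in(0,1)$, then $G$ has
positive entries and $p_i<1$. As in BC, we then write the part of $y_i$ made up
of errors as $(1-p_i)\widehat\xi_i$. We call $\widehat\xi_i$ the
\emph{cumulated error} and denote its variance by $\widehat\varpi_i$.

\subsection{Changing one weight}

Let $m,m'\ne0$ differ only in coordinate $i$, and use primes for objects
attached to $m'$. Subtracting the two systems (\ref{steady}) gives
$y'-y=(M'-M)(x-z)+(I-M')A(y'-y)$. Hence
\begin{equation}\label{dev}
y_j'-y_j=G_{ji}'(m_i'-m_i)(x_i-z_i)
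\qquad\text{and}\qquad
\frac{\partial L_j}{\partial m_i}=2G_{ji}\ip{y_j}{x_i-z_i}.
\end{equation}
In words, agent $i$ moves her opinion along the line through her seed $x_i$ and
what she hears, $z_i$. In equilibrium she picks the point of that line closest
to the truth.

\head{Proposition 1.} \textit{In any equilibrium with $m\neq0$, every $m_i$
lies in $(0,1)$ and}
\begin{equation}\label{foc}
\ip{y_i}{x_i}=\ip{y_i}{z_i}=\|y_i\|^2 .
\end{equation}

\subsection{Two expressions for disagreement}

We measure disagreement by
\[
D=\frac12\sum_{i,j}\rho_iA_{ij}\|y_i-y_j\|^2 .
\]
Let $b_i=\rho_i(y_i-(Ay)_i)$ be the weighted gap between $i$ and her neighbors.
Expanding the squares and using $\rho A=\rho$, we get
\begin{equation}\label{dir}
D=\sum_i\ip{y_i}{b_i}\qquad\text{and}\qquad\sum_ib_i=0 .
\end{equation}

\head{Proposition 2.} \textit{In any equilibrium with $m\ne0$,
$D=\sum_i\rho_i\ip{y_i}{\xi_i}$.}

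\head{Proof:} We have $b_i=\rho_i(y_i-z_i)+\rho_i\xi_i$, and
$\ip{y_i}{y_i-z_i}=0$ by (\ref{foc}). Substitute in (\ref{dir}).\done

The gaps determine opinions up to a common shift, so $D$ can also be written in
terms of the gaps alone. Let $H_{ij}$ be the expected time that the Markov
chain $A$ takes to go from $i$ to $j$, with $H_{ii}=0$.

\head{Proposition 3.} \textit{For any $m\neq0$,
$D=-\sum_{i\ne j}H_{ij}\ip{b_i}{b_j}$.}

\section{Choosing the rule}

\subsection{Exact transmission}

\head{Result 1.} \textit{Let $\varpi=0$, with $A$ aperiodic and
$\underline\gamma$ small as in Section~2.1. An equilibrium exists. In every
equilibrium all agents use DG, $y_i=y^*$ and $L_i=v^*$.}\medskip

If one agent anchors on her seed then all do, by Proposition~1, and so they
disagree. Proposition~2 rules this out. Among DG rules, agents share the same
loss and adjust their speeds until it is minimal.

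\subsection{Noisy transmission}

\head{Result 2.} \textit{Let $\varpi>0$ and
$\underline m_i=\varpi/(\sigma_i^2+\varpi)$. Whatever the others do, raising a
weight $m_i<\underline m_i$ to $\underline m_i$ strictly lowers $L_i$ and
raises no $L_j$. Moreover, an equilibrium exists.}\medskip

Weights below $\underline m_i$, and DG rules in particular, are thus dominated
both individually and socially. BC state this for $\sigma_i=1$. We add
existence so that the next two Results are not vacuous.

\subsection{How large are the weights?}

Define
\[
K=v^*\sum_{i\ne j}\pi_i^*\pi_j^*H_{ij}>0
\qquad\text{and}\qquad
\tau=\Big(\frac{c\,\varpi}{K}\Big)^{1/3}.
\]
We write $a\sim b$ when $a/b\to1$.

\head{Result 3.} \textit{Fix $A$, $C$ and the $\sigma_i$. Along any sequence of
equilibria with $\varpi\downarrow0$, for every $i$,
\[
m_i\sim\frac{\pi_i^*}{\rho_i}\,\tau,\qquad
L_i-v^*\sim K\tau,\qquad
p_i-\pi_i^*\sim\frac{K\tau}{\sigma_i^2},\qquad
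\widehat\varpi_i\sim\frac{K\tau}{(1-\pi_i^*)^2}.
\]
In particular, each of these four quantities is positive for small $\varpi$,
and its ratio to $\varpi^{1/3}$ has a finite positive limit that does not
depend on the equilibria selected. Also, $D\sim K\tau^2$.}\medskip

The intuition is the following. Weights of size $s$ pull agents toward
different seeds and open gaps of size $s$, so disagreement is of order $s^2$.
An error circulates for about $1/s$ rounds before the anchors absorb it, so
every opinion contains an echo $\bar\xi/s$, whose covariance with the average
error is $c\varpi/s$. Proposition~2 equates the two. The resulting
disagreement, of order $\varpi^{2/3}$, is far larger than the variance $\varpi$
of the errors that cause it.

\subsection{Private and social incentives}

\head{Result 4.} \textit{Let $\varpi>0$. At any equilibrium,
$\partial L_j/\partial m_i<0$ for all $j\ne i$. A marginal increase in any
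$m_i$ therefore lowers $\sum_jL_j$.}\medskip

By moving toward her seed, agent $i$ makes her opinion less correlated with the
other sources on which $j$ relies. She ignores this benefit.

\subsection{Some examples}

Take $\sigma_i=1$ and independent errors, so that $c=\sum_i\rho_i^2$ and
$K=n^{-3}\sum_{i,j}H_{ij}$. When agents weigh their neighbors equally, Result~3
gives the following limits, which agree with those BC compute case by case.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & c & K & \lim m_i^3/\varpi\\ \hline
\text{complete network} & 1/n & (n-1)^2/n^2 & n/(n-1)^2\\
\text{directed circle} & 1/n & (n-1)/(2n) & 2/(n-1)\\
\text{star ($i$ peripheral)} & n/(4(n-1)) & 2(n-1)^3/n^3 & n/(n-1)
\end{array}
\]

Under the same assumptions on seeds and errors, the directed circle minimizes
the leading term $(cK^2\varpi)^{1/3}$ of the excess loss among all irreducible
networks of $n$ agents. Indeed $c\ge1/n$. Also, a chain reaches the $n$ agents
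at distinct dates, so $\sum_jH_{ij}\ge0+1+\dots+(n-1)$ and $K\ge(n-1)/(2n)$.

\section{Concluding remarks}

Result~3 holds the network fixed, and we claim no uniformity as $n$ grows. It
shows that all equilibrium weight profiles agree to leading order, but not that
there is only one. We have also left aside the later parts of BC, on
polarization, on errors redrawn at each date, and on other extensions.
Proposition~2 is exact for every $n$ and $\varpi$, so it may be a useful
starting point for large networks.

\begin{thebibliography}{9}

\bibitem[Abebe et~al.(2018)]{AKPT}
R.~Abebe, J.~Kleinberg, D.~Parkes and C.~E. Tsourakakis. Opinion dynamics with
varying susceptibility to persuasion. \emph{Proceedings of the 24th ACM SIGKDD
Conference}, 1089--1098, 2018.

\bibitem[Banerjee and Compte(2024)]{BC}
A.~Banerjee and O.~Compte. Consensus and disagreement: Information aggregation
under (not so) naive learning. \emph{Journal of Political Economy},
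132:2790--2829, 2024. arXiv:2311.08256.

\bibitem[Como et~al.(2025)]{CFP}
G.~Como, F.~Fagnani and A.~Proskurnikov. Wisdom of crowds through myopic
self-confidence adaptation. arXiv:2506.18195, 2025. Earlier conference version:
arXiv:2207.01384.

\bibitem[DeGroot(1974)]{DG}
M.~H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical
Association}, 69:118--121, 1974.

\bibitem[Friedkin and Johnsen(1990)]{FJ}
N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{Journal
of Mathematical Sociology}, 15:193--206, 1990.

\bibitem[Jadbabaie and Olshevsky(2015)]{JO}
A.~Jadbabaie and A.~Olshevsky. Scaling laws for consensus protocols subject to
noise. arXiv:1508.00036, 2015.

\bibitem[Levin and Peres(2017)]{LP}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second
edition. American Mathematical Society, 2017.

\bibitem[Tian et~al.(2026)]{Tian}
Y.~Tian, A.~Sheng, A.~Fontan, L.~Wang and K.~H. Johansson. Susceptibility
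optimization for wisdom of crowds: A social power reformulation and realization
framework. arXiv:2611.03240, 2026.

\end{thebibliography}

\section*{Appendix}

\head{Proof of Proposition 1.} By (\ref{dev}), $\partial L_i/\partial m_i$ has
the sign of
\[
F_i(m)=\ip{y_i}{x_i-z_i}.
\]
If $m_i=0$, then $y_i=z_i$ puts no weight on $x_i$, so $F_i=-L_i\le-v^*<0$ and
$i$ gains by raising $m_i$. Hence all weights are positive. Next, $i$ has a
neighbor $j\ne i$, and $z_i$ puts weight at least $A_{ij}m_j>0$ on $x_j$. Its
weight $q$ on $x_i$ is therefore below one. If $m_i=1$, then $y_i=x_i$, so
$F_i=(1-q)\sigma_i^2>0$ and $i$ gains by lowering $m_i$. Thus $m_i$ is interior
and $F_i=0$. This is the first equality in (\ref{foc}). The second follows
because $y_i$ is an average of $x_i$ and $z_i$.\done

\head{Proof of Proposition 3.} Conditioning on the first step of the chain
shows that $(I-A)H$ has ones off the diagonal. Since $\rho(I-A)H=0$, its $i$th
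diagonal entry is $1-1/\rho_i$. As $\sum_jb_j=0$, the $i$th coordinate of
$(I-A)Hb$ is $-b_i/\rho_i$, that is, $(I-A)(y+Hb)=0$. By irreducibility, all
coordinates of $y+Hb$ are equal. By (\ref{dir}), we may therefore replace $y$
by $-Hb$ in $D=\sum_i\ip{y_i}{b_i}$.\done

\head{Proof of Result 1.} Suppose that $m\ne0$ in equilibrium. Proposition~2
gives $D=0$, so all the $y_i$ are equal and $z_i=y_i$. Since $m_i>0$,
(\ref{steady}) gives $y_i=x_i$ for every $i$. This is impossible, as
$\|x_1-x_2\|>0$.

So $m=0$, and everyone's loss is $v=\sum_k\pi_k^2\sigma_k^2$, with
$\pi_k\propto\rho_k/\gamma_k$. Differentiating,
\[
\gamma_k\,\partial v/\partial\gamma_k=2\pi_k(v-\pi_k\sigma_k^2).
\]
Now $v$ is the $\pi$-average of the numbers $\pi_k\sigma_k^2$. If $\pi\ne\pi^*$
they are not all equal, so $\pi_i\sigma_i^2>v>\pi_j\sigma_j^2$ for some $i,j$.
Equilibrium then requires $\gamma_i=1$ and $\gamma_j=\underline\gamma$. This
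gives $\rho_i\sigma_i^2>\rho_j\sigma_j^2/\underline\gamma$, contrary to the
bound on $\underline\gamma$. Hence $\pi=\pi^*$.

Conversely, DG rules with speeds
$\gamma_i=\rho_i\sigma_i^2/\max_k\rho_k\sigma_k^2$ are feasible and give
everyone the loss $v^*$. By (\ref{pyth}), no deviation does better.\done

\head{Proof of Result 2.} If $m=0$, the change turns infinite losses into
finite ones. Otherwise, use $y=GX$, $G\ge I$ and $\ip{X_k}{X_l}\ge0$ to get
\[
\ip{y_j}{x_i}=G_{ji}m_i\sigma_i^2,\qquad
\ip{y_j}{y_i}\ge G_{ji}\|X_i\|^2=G_{ji}\big(m_i^2\sigma_i^2+(1-m_i)^2\varpi\big).
\]
For $m_i<1$ we have $x_i-z_i=(x_i-y_i)/(1-m_i)$, so (\ref{dev}) yields
\[
\partial L_j/\partial m_i\le2G_{ji}^2\big(m_i\sigma_i^2-(1-m_i)\varpi\big).
\]
When $m_i<\underline m_i$, this is nonpositive for all $j$ and negative for
$j=i$.

For existence we use the usual projection argument. Map each $m$ in the box
$\prod_i[\underline m_i,1]$ to the point of the box nearest to $m-F(m)$. This
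map is continuous, so by Brouwer's theorem it has a fixed point $m$. There,
$(m_i'-m_i)F_i(m)\ge0$ for every $i$ and every $m_i'\in[\underline m_i,1]$. By
(\ref{dev}), a deviation to such an $m_i'$ gives
$L_i'\ge L_i+2G_{ii}'(m_i'-m_i)F_i(m)\ge L_i$. Smaller weights are dominated
and speeds are irrelevant, so $m$, with any speeds, is an equilibrium.\done

\head{Proof of Result 3.} Limits and $O(\cdot)$ bounds on random variables
refer to the norm $\|\cdot\|$, with constants that depend only on $A$, $C$ and
the $\sigma_i$.

In equilibrium $m\ne0$, since at $m=0$ any agent can make her infinite loss
finite. So Propositions~1 to~3 apply. Define $s>0$ and a probability vector $w$
by $sw_i=\rho_im_i/(1-m_i)$. Then (\ref{steady}) reads
\begin{equation}\label{gap}
b_i=sw_i(x_i-y_i)+\rho_i\xi_i .
\end{equation}
Since the $b_i$ add up to zero, the average opinion $\bar y=w\cdot y$ satisfies
\begin{equation}\label{avg}
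\bar y=w\cdot x+\bar\xi/s .
\end{equation}
Let $d=\sqrt D$. Opinions differ by $O(d)$ across each link, so by
connectedness $y_i=\bar y+O(d)$. By (\ref{foc}), $\|y_i\|\le\sigma_i$, so
Proposition~2 gives $d\to0$.

\head{Step 1: opinions tend to $y^*$.} Replace $y_i$ by $\bar y+O(d)$ in
$\ip{y_i}{x_i}=\|y_i\|^2$ and use (\ref{avg}):
\[
\sigma_i^2w_i=\|\bar y\|^2+O(d).
\]
Averaging with the weights $\pi_i^*$ gives $v^*=\|\bar y\|^2+O(d)$. Hence
$w_i=\pi_i^*+O(d)$, and $\bar y\to y^*$ by (\ref{pyth}). It follows that
$y_i\to y^*$ and, by (\ref{avg}), that $\bar\xi/s\to0$. As $c>0$, this means
$\sqrt\varpi/s\to0$.

\head{Step 2: compute $D$ twice.} By (\ref{gap}) and Step~1,
$b_i/s\to\pi_i^*(x_i-y^*)$. Since $\ip{x_i-y^*}{x_j-y^*}=-v^*$ for $i\ne j$,
Proposition~3 gives
\[
D/s^2\to K .
\]
In particular $d=O(s)$. On the other hand, Proposition~2 and (\ref{avg}) give
\[
D=\ip{\bar y}{\bar\xi}+O(d\sqrt\varpi)=c\varpi/s+o(s^2).
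\]
Therefore $c\varpi/s^3\to K$, that is, $s\sim\tau$.

\head{Step 3: read off the conclusions.} We have $D\sim K\tau^2$ and
$m_i/(1-m_i)=sw_i/\rho_i\sim\tau\pi_i^*/\rho_i$, which gives the claim on
$m_i$. By (\ref{avg}), Step~1 and $d=O(\tau)$,
\begin{equation}\label{echo}
y_i-y^*=\bar\xi/s+O(\tau),\qquad\text{where }\ \|\bar\xi/s\|^2=c\varpi/s^2\sim K\tau .
\end{equation}
So $L_i-v^*\sim K\tau$ by (\ref{pyth}). By (\ref{foc}), $p_i\sigma_i^2=L_i$, so
$p_i-\pi_i^*=(L_i-v^*)/\sigma_i^2$. Finally, projecting (\ref{echo})
orthogonally on the span of the errors gives
$(1-p_i)\widehat\xi_i=\bar\xi/s+O(\tau)$. Hence
$(1-\pi_i^*)^2\,\widehat\varpi_i\sim K\tau$.\done

\head{Proof of Result 4.} As above $m\neq0$, so all weights are interior and
$G$ has positive entries. Let $G'$ correspond to the profile in which $m_i$ is
replaced by $1$. Solving the other agents' equations (\ref{steady}) with $y_i$
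taken as given yields $y_j=G_{ji}'y_i+\sum_{k\ne i}G_{jk}'X_k$. By (\ref{foc}),
$y_i$ is orthogonal to $x_i-y_i$. So for $j\ne i$,
\[
(1-m_i)\ip{y_j}{x_i-z_i}=\ip{y_j}{x_i-y_i}
=-\sum_{k\ne i}G_{jk}'\ip{X_k}{y_i}\le-G_{ij}\|X_j\|^2<0,
\]
using $G'\ge I$ and $\ip{X_k}{X_l}\ge0$. By (\ref{dev}),
$\partial L_j/\partial m_i<0$, while $\partial L_i/\partial m_i=0$.\done

\end{document}
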